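\documentclass[12pt,journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\NAM}{\textsc{dist-UCRL}}
\newcommand{\spn}{\operatorname{sp}}

\begin{document}

\title{A Short Regret Analysis of Communication Efficient Parallel Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \NAM\ algorithm of Agarwal, Ganguly and Aggarwal lets $M$ agents learn a Markov Decision Process with $S$ states, $A$ actions and diameter $D$ while communicating rarely. We give a short, self-contained proof of its $\tilde O(DS\sqrt{MAT})$ regret bound over $T$ rounds. The proof discards the rounds that trigger a synchronization and sums one inequality over the remaining rounds. It needs no optimistic MDP, no solution of a Bellman equation, and no concentration result other than the Azuma--Hoeffding inequality. The algorithm is unchanged, and the failure probability improves from $(MT)^{-5/4}$ to $(MT)^{-2}$. The additive lower-order term, which the original statement suppresses, improves from $\tilde O(DM^2S^{5/2}A^2)$ to $\tilde O(DM^2SA)$.
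\end{abstract}

\section{Introduction}\label{sec:intro}

Vehicles or robots that learn the same task benefit from pooling their experience, but every exchange costs bandwidth and energy. \citet{aga} model this situation with $M$ agents acting in independent copies of one Markov Decision Process (MDP). Their algorithm \NAM\ synchronizes the agents $O(MSA\log(MT))$ times in $T$ rounds. Their main theorem states that its total regret is $\tilde O(DS\sqrt{MAT})$ with probability at least $1-(MT)^{-5/4}$.

The original proof passes through an extended MDP, the near-optimality of extended value iteration, and the gain--bias equation of an optimistic model. Parallelism adds two further steps. Several agents can cross their thresholds at once, so an overshoot must be carried through the sum of confidence widths. The noise of the agents is then combined by a separate inequality for independent martingales.

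In this paper we replace these steps by three observations.
\begin{enumerate}
\item \emph{The round that triggers a synchronization can be discarded.} It costs at most $M$, and the analysis pays $DM$ per epoch in any case. In every other round the pooled counts are at most twice those known to the server, so neither overshoots nor unvisited pairs occur.
\item \emph{Only the stopping test of the planner matters.} It gives a Bellman inequality in the true MDP. After rescaling, this yields a potential with values in $[0,D]$ and a bound on the regret of each step.
\item \emph{All the noise is one martingale.} Whether a round triggers a synchronization is known before its outcomes are drawn. Discarding it therefore preserves the martingale property, and one inequality covers all rewards and transitions of all agents.
\end{enumerate}

The original theorem displays only the leading term of the regret. Its proof also produces an additive term of order $DM^2S^{5/2}A^2$, up to logarithms. Some additive term is necessary: read uniformly over all $M$ and $T$, the bare bound fails for every algorithm (Section~\ref{sec:results}). We prove the theorem for all $M$ and $T$ with an explicit and smaller additive term.

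Section~\ref{sec:related} discusses earlier work and the ideas we borrow. Sections~\ref{sec:model} and~\ref{sec:algo} recall the model and the algorithm. Section~\ref{sec:results} contains the whole regret proof, Section~\ref{sec:mod} applies it to the baseline that always communicates, and Section~\ref{sec:concl} concludes.

\section{Related Works}\label{sec:related}

For a single agent, \citet{jaksch} introduced UCRL2 and proved the bound $\tilde O(DS\sqrt{AT})$. Like \citet{aga}, we keep their overall plan: use optimism, telescope within epochs, sum the confidence widths, and pay in full for an initial period. A streamlined account, for known rewards and exact planning in the extended MDP, is in \citet[Chapter~38]{ls}. We take from that book the device of drawing the samples in advance. Our union bound for the $\ell_1$ error is the argument of \citet{weissman}. Sharper single-agent bounds are known for other algorithms \citep{boone,zamir}.

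The use of Bellman inequalities is also established. Bounding the gain by the largest increment of value iteration goes back to \citet{odoni}. \citet{regal} bound differences of the optimal bias by the gain times a hitting time. Closest to our second observation are \citet{cheung}, who bound the span of a feasible solution of the dual linear program and derive a one-step regret inequality. Lemmas~\ref{lem:bellman} and~\ref{lem:step} follow this approach. We add a rescaling, because \NAM\ does not clip its optimistic rewards to $[0,1]$.

For parallel learners, \citet{chan} and \citet{cisneros} treat separately the ``doubling rounds'' in which a covariance matrix grows too quickly, in contextual bandits and in episodic problems respectively. Our first observation is an analogue of this idea. Here the synchronization rule itself identifies the exceptional rounds. They need no separate count, and they lie at the ends of epochs, where they do not interrupt the telescoping. Later work on cooperative and federated learning studies other algorithms, for episodic regret \citep{dubey,zhang} or for average-reward sample complexity \citep{jiao}. We know of no earlier proof for \NAM\ other than the original one.

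\section{System Model}\label{sec:model}

The MDP has states $[S]$ and actions $[A]$. Playing $a$ in $s$ produces an \emph{outcome}: a reward in $[0,1]$ with mean $\bar r(s,a)$, and a next state with distribution $P_{s,a}$. We regard distributions and functions on $[S]$ as vectors, and write $\spn(u)=\max u-\min u$.

The $M$ agents start in arbitrary states. In round $t=1,\dots,T$, agent $i$ is in state $s_{i,t}$, plays $a_{i,t}$, and observes the outcome $(r_{i,t},s_{i,t+1})$. We call this a \emph{visit} to the pair $(s_{i,t},a_{i,t})$. Given the past, the $M$ outcomes of a round are independent, and the law of each depends only on the pair visited. We order the visits first by round and then by agent.

\begin{definition}[Diameter]
The diameter is $D=\max_{s\ne s'}\min_\pi\mathbb E^\pi_s[\tau_{s'}]$, where $\pi$ ranges over stationary policies and $\tau_{s'}$ is the number of steps taken to reach $s'$.
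\end{definition}

We assume $D<\infty$ and set $D=1$ if $S=1$, so that always $D\ge1$. Let $\rho^*\in[0,1]$ be the largest long-run average reward of a stationary policy. The regret is
\[
\Delta=\sum_{t=1}^T\sum_{i=1}^M(\rho^*-r_{i,t}).
\]
Throughout, $n=MT$ and $L=\log(2SAn)$, where $\log$ is the natural logarithm.

\section{\NAM\ Algorithm}\label{sec:algo}

We recall the algorithm of \citet{aga}, with its original constants. It runs in epochs $k=1,2,\dots$, each of which opens with a synchronization. Let $t_k$ be the first round of epoch $k$. Let $N_k(s,a)$ count the visits of all agents to $(s,a)$ before that epoch, and put $N_k^+=\max\{1,N_k\}$. In particular,
\begin{equation}\label{eq:total}
\sum\nolimits_{s,a}N_k(s,a)\le Mt_k .
\end{equation}

\textbf{Synchronization.} The server computes the pooled empirical rewards $\hat r_k(s,a)$ and transition vectors $\hat p_k(s,a)$, both zero for an unvisited pair. It sets
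\[
b_k(s,a)=\sqrt{\frac{7\log(2MSAt_k)}{2N_k^+(s,a)}},\qquad
d_k(s,a)=\sqrt{\frac{14S\log(2MAt_k)}{N_k^+(s,a)}},\qquad
\epsilon_k=\frac1{\sqrt{Mt_k}} .
\]
Let $\tilde r_k=\hat r_k+b_k$, and let $\mathcal C_k(s,a)$ be the set of distributions $q$ with $\|q-\hat p_k(s,a)\|_1\le d_k(s,a)$.

\textbf{Extended value iteration.} Starting from zero, the server iterates the map
\begin{equation}\label{eq:evi}
(\mathcal B_ku)(s)=\max_{a}\ \max_{q\in\mathcal C_k(s,a)}\{\tilde r_k(s,a)+q\cdot u\}
\end{equation}
until it reaches an iterate $u_k$ with
\begin{equation}\label{eq:stop}
\spn(\mathcal B_ku_k-u_k)<\epsilon_k .
\end{equation}
The policy $\pi_k$ selects a maximizing action in \eqref{eq:evi} for $u=u_k$, with ties broken by a fixed rule. The iteration is known to stop \citep{jaksch}; for completeness, the Appendix gives a short proof.

\textbf{Execution.} All agents follow $\pi_k$, and agent $i$ counts its own visits $\nu_{i,k}(s,a)$ within the epoch. The epoch ends with the first round after which
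\begin{equation}\label{eq:trigger}
\nu_{i,k}(s,a)\ge N_k^+(s,a)/M\quad\text{for some agent $i$ and some pair $(s,a)$.}
\end{equation}
We call this a \emph{trigger round}. Let $m$ be the number of epochs, and hence of synchronizations, begun by round $T$.

\section{Results for \NAM}\label{sec:results}

We first state the regret bound.

\begin{theorem}\label{thm:regret}
For every MDP with diameter $D$, all starting states and all $M,T\ge1$, with probability at least $1-(MT)^{-2}$ the regret of \NAM\ satisfies
\begin{equation}\label{eq:main}
\Delta\le 32\,DS\sqrt{MAT\log(2MSAT)}+2DM^2SA\log_2(4MT).
\end{equation}
\end{theorem}

This gives Theorem~1 of \citet{aga}. The second term is logarithmic in $T$, and for $T\ge M^3A$ the whole bound is at most $34\,DS\sqrt{MAT}\log_2(4MSAT)$. By comparison, Appendix~C of \citet{aga} obtains the additive terms $DMm$ and $\tilde O(DS^{3/2}A(M-1)m)$, where $m=\tilde O(MSA)$. These are absorbed once $T$ is of order $M^3S^3A^3$.

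No proof can remove the additive term altogether. Take $S=A=2$, let action $a$ lead to state $a$, and let the reward be $0$ in state $1$ and $1$ in state $2$. Then $D=\rho^*=1$. If all agents start in state $1$, every algorithm has $\Delta\ge M$, which is not $\tilde O(\sqrt{MT})$ when $T$ is fixed and $M$ grows.

Next is the communication bound, Theorem~2 of \citet{aga}. We apply their growth argument to one pair at a time.

\begin{theorem}\label{thm:rounds}
On every run, $m\le 1+SA+MSA\log_2 n\le MSA\log_2(4n)$.
\end{theorem}
\begin{proof}
Suppose that a pair satisfies \eqref{eq:trigger} in $K\ge1$ epochs. Its pooled count is at least $1$ after the first of them. Each later one multiplies the count by at least $1+1/M\ge2^{1/M}$. The count never exceeds $n$, so $K\le1+M\log_2n$. Every epoch except possibly the last is ended by one of the $SA$ pairs.
\end{proof}

The proof of Theorem~\ref{thm:regret} uses four short lemmas. The first is the reason for discarding trigger rounds.

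\begin{lemma}\label{lem:double}
Let $t$ be a round of epoch $k$ that is not a trigger round. Then each pair $(s,a)$ is visited at most $2N_k(s,a)$ times in rounds $1,\dots,t$. In particular, $t\le2t_k$.
\end{lemma}
\begin{proof}
After round $t$, condition \eqref{eq:trigger} fails, so $\sum_i\nu_{i,k}(s,a)<N_k^+(s,a)$. The left side is an integer, and is therefore at most $N_k(s,a)$. This proves the first claim. Summing it over the pairs and using \eqref{eq:total} gives $Mt\le2Mt_k$.
\end{proof}

Our only concentration tool is the Azuma--Hoeffding inequality \citep{hoeffding,azuma}: if $X_1,\dots,X_j$ are martingale differences with values in a fixed interval of length $c$, then
\begin{equation}\label{eq:azuma}
\mathbb P(X_1+\dots+X_j\ge x)\le\exp\big(-2x^2/(jc^2)\big)\qquad\text{for all }x>0.
\end{equation}
Call epoch $k$ \emph{valid} if $|\hat r_k(s,a)-\bar r(s,a)|\le b_k(s,a)$ and $P_{s,a}\in\mathcal C_k(s,a)$ for every pair.

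\begin{lemma}\label{lem:valid}
With probability at least $1-n^{-2}/32$, every epoch $k\le m$ with $Mt_k\ge\sqrt n$ is valid.
\end{lemma}
\begin{proof}
Draw $n$ independent outcomes for each pair in advance, and give the $j$th of them to the $j$th visit to that pair. This leaves the law of the process unchanged. Put $y=2SA\sqrt n$ and $z=(2A\sqrt n)^S$, so that $z\ge y\ge2$ and $z\ge2^S$.

Fix a pair and $1\le j\le n$, and let $\hat r,\hat p$ be the estimates from its first $j$ outcomes. Note that $\|\hat p-P_{s,a}\|_1$ is the maximum of $\sigma\cdot(\hat p-P_{s,a})$ over $\sigma\in\{-1,1\}^S$. Apply \eqref{eq:azuma} with $c=1$ to both signs of the reward error, and with $c=2$ to each $\sigma$. This shows that
\[
|\hat r-\bar r(s,a)|\le\sqrt{\frac{7\log y}{2j}}\qquad\text{and}\qquad
\|\hat p-P_{s,a}\|_1\le\sqrt{\frac{14\log z}{j}}
\]
except with probability $2y^{-7}+2^Sz^{-7}\le2y^{-6}$. Over all pairs and all $j$, the failure probability is at most $2SAn\,y^{-6}\le n^{-2}/32$.

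If $Mt_k\ge\sqrt n$ and $j=N_k(s,a)\ge1$, the two right sides are at most $b_k(s,a)$ and $d_k(s,a)$. If $N_k(s,a)=0$, both errors are at most $1$ and both radii exceed $1$.
\end{proof}

The next lemma concerns only the true MDP.

\begin{lemma}\label{lem:bellman}
Suppose that $u\in\mathbb R^S$ and $g\in\mathbb R$ satisfy $\bar r(s,a)+P_{s,a}\cdot u\le u(s)+g$ for every pair. Then $\rho^*\le g$ and $\spn(u)\le gD$.
\end{lemma}
\begin{proof}
Along a trajectory $s_1,r_1,s_2,\dots$ of any policy, $u(s_{t+1})+\sum_{j\le t}(r_j-g)$ is a supermartingale. Hence, for every bounded stopping time $\tau$,
\[
\mathbb E\Big[\sum\nolimits_{j\le\tau}r_j\Big]+\mathbb E[u(s_{\tau+1})]-u(s_1)\le g\,\mathbb E[\tau].
\]
Taking $\tau=t$, dividing by $t$ and letting $t\to\infty$ gives $\rho^*\le g$. In particular, $g\ge0$. Now start at a minimizer of $u$, and follow a policy that reaches a maximizer $s'$ in expected time at most $D$. Take $\tau=\min\{\tau_{s'},t\}$, drop the nonnegative rewards and let $t\to\infty$. This gives $\spn(u)\le gD$.
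\end{proof}

The last lemma turns the stopping test into a bound for a single step.

\begin{lemma}\label{lem:step}
For each valid epoch $k\le m$ there is a function $h_k:[S]\to[0,D]$, determined at the start of the epoch, such that for every state $s$ and $a=\pi_k(s)$,
\[
\rho^*\le\bar r(s,a)+P_{s,a}\cdot h_k-h_k(s)+9D\sqrt{SL/N_k^+(s,a)} .
\]
\end{lemma}
\begin{proof}
We drop the index $k$ and put $g=\max(\mathcal Bu-u)$. By validity, every pair satisfies
\[
\bar r(s,a)+P_{s,a}\cdot u\le(\mathcal Bu)(s)\le u(s)+g .
\]
Let $\lambda=1/\max\{1,g\}$ and $h=\lambda(u-\min u)$. By Lemma~\ref{lem:bellman}, $h$ takes values in $[0,D]$ and $\rho^*\le\min\{1,g\}=\lambda g$.

Fix $s$, and let $a=\pi(s)$ and $q$ attain the maximum in \eqref{eq:evi}. The test \eqref{eq:stop} gives $g\le\epsilon+\tilde r(s,a)+q\cdot u-u(s)$. Multiply by $\lambda\le1$ and use $\epsilon+\tilde r(s,a)\ge0$ to obtain
\[
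\rho^*\le\epsilon+\tilde r(s,a)+q\cdot h-h(s).
\]
Validity gives $\tilde r(s,a)\le\bar r(s,a)+2b(s,a)$ and
\[
(q-P_{s,a})\cdot h=(q-P_{s,a})\cdot(h-D/2)\le\|q-P_{s,a}\|_1\,D/2\le D\,d(s,a).
\]
Finally, $\epsilon\le1/\sqrt{N^+(s,a)}$ by \eqref{eq:total}. Since $D,S\ge1$ and $L\ge\log2$,
\[
\epsilon+2b(s,a)+D\,d(s,a)\le\frac{1+\sqrt{14L}+D\sqrt{14SL}}{\sqrt{N^+(s,a)}}\le9D\sqrt{\frac{SL}{N^+(s,a)}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
\emph{Keep} a round if its epoch is valid and it is not a trigger round, and \emph{discard} it otherwise. For a kept round $t$ of epoch $k$ and an agent $i$, write $(s,a)=(s_{i,t},a_{i,t})$ and
\[
X_{i,t}=\bar r(s,a)+P_{s,a}\cdot h_k-r_{i,t}-h_k(s_{i,t+1}).
\]
In discarded rounds put $X_{i,t}=0$. In a kept round, Lemma~\ref{lem:step} reads
\begin{equation}\label{eq:step}
\rho^*-r_{i,t}\le\big[h_k(s_{i,t+1})-h_k(s_{i,t})\big]+9D\sqrt{\frac{SL}{N_k^+(s,a)}}+X_{i,t}.
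\end{equation}
We bound the regret of the discarded rounds, and then sum the three terms of \eqref{eq:step}.

\textbf{1. Regret from discarded rounds.} Each round costs at most $M$, and there are at most $m$ trigger rounds. On the event of Lemma~\ref{lem:valid}, any other discarded round $t$ lies in an epoch with $Mt_k<\sqrt n$, so $t<2\sqrt n/M$ by Lemma~\ref{lem:double}. The total is at most $Mm+2\sqrt n$.

\textbf{2. Regret from the potential.} The kept rounds of an epoch are consecutive. For each agent and each epoch, the bracket in \eqref{eq:step} therefore telescopes to at most $D$. The total is at most $DMm$.

\textbf{3. Regret from estimation.} If the $j$th visit to $(s,a)$ occurs in a kept round of epoch $k$, then $N_k(s,a)\ge j/2$ by Lemma~\ref{lem:double}. Let $n_{s,a}$ be the number of visits to $(s,a)$ in all $T$ rounds. By the Cauchy--Schwarz inequality, the middle terms sum to at most
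\[
9D\sqrt{SL}\sum_{s,a}\sum_{j=1}^{n_{s,a}}\sqrt{2/j}
\le9D\sqrt{8SL}\sum_{s,a}\sqrt{n_{s,a}}
\le9\sqrt8\,DS\sqrt{AnL}.
\]

\textbf{4. Regret from noise.} The outcomes of the rounds before $t$ determine the current epoch $k$, its validity, $h_k$, and all $M$ pairs $(s_{i,t},\pi_k(s_{i,t}))$. Condition \eqref{eq:trigger} involves only the pairs visited, so these outcomes also determine whether round $t$ is kept. Hence the $n$ variables $X_{i,t}$, taken in the order of the visits, are martingale differences. They lie in $[-2D,2D]$. By \eqref{eq:azuma} with $c=4D$, their sum is at most $4D\sqrt{nL}$, except with probability $e^{-2L}\le n^{-2}/4$.

We add the four contributions and use $9\sqrt8+4+2/\sqrt{\log2}<32$. With probability at least $1-n^{-2}$,
\begin{equation}\label{eq:final}
\Delta\le32\,DS\sqrt{AnL}+(D+1)Mm .
\end{equation}
Theorem~\ref{thm:rounds} and $D+1\le2D$ now give \eqref{eq:main}.
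\end{proof}

The agents' trajectories depend on one another through the shared policy. Part~4 allows for this, since it uses only the conditional law of each outcome.

\section{The Baseline: \textsc{mod-UCRL2} for Multiple Agents}\label{sec:mod}

\citet{aga} also analyze \textsc{mod-UCRL2}, in which the server sees every visit, in the order fixed in Section~\ref{sec:model}. It ends epoch $k$ as soon as some pair has received $N_k^+(s,a)$ visits within the epoch, possibly in the middle of a round. It plans as in Section~\ref{sec:algo}, with $t_k$ the round of the first visit of the epoch. Their Theorem~3 follows from the same proof.

\begin{theorem}
In the setting of Theorem~\ref{thm:regret}, with probability at least $1-(MT)^{-2}$ the regret of \textsc{mod-UCRL2} satisfies
\[
\Delta\le32\,DS\sqrt{MAT\log(2MSAT)}+2DMSA\log_2(4MT).
\]
\end{theorem}
\begin{proof}
Call a round a trigger round if an epoch ends at one of its visits. There are at most $m$ such rounds. Each can be recognized before its outcomes are drawn, by applying the current policy to the $M$ current states. Every other round lies within one epoch $k$, and after it each pair has had fewer than $N_k^+(s,a)$ visits in that epoch. Since \eqref{eq:total} still holds, Lemmas~\ref{lem:double}--\ref{lem:step} and the proof of \eqref{eq:final} apply unchanged. A pair that ends an epoch raises its count from $0$ to $1$ or doubles it. Thus $m\le1+SA(1+\log_2n)\le SA\log_2(4n)$.
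\end{proof}

\section{Conclusion}\label{sec:concl}

We proved the regret bound of \NAM\ by discarding one round per epoch and summing a one-step inequality obtained from the stopping test of the planner. The argument gives explicit constants, a smaller failure probability and a smaller additive term, and it also covers \textsc{mod-UCRL2}. The additive term must grow at least linearly in $M$, while our bound for \NAM\ is quadratic in $M$. We leave open which order is correct.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2021)]{aga}
M.~Agarwal, B.~Ganguly, and V.~Aggarwal.
Communication efficient parallel reinforcement learning.
In \emph{Uncertainty in Artificial Intelligence}, PMLR 161:247--256, 2021. Numbering refers to arXiv:2102.10740.

\bibitem[Azuma(1967)]{azuma}
K.~Azuma.
Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

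\bibitem[Bartlett and Tewari(2009)]{regal}
P.~L. Bartlett and A.~Tewari.
REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs.
In \emph{Uncertainty in Artificial Intelligence}, pages 35--42, 2009.

\bibitem[Boone and Zhang(2024)]{boone}
V.~Boone and Z.~Zhang.
Achieving tractable minimax optimal regret in average reward MDPs.
In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem[Chan et~al.(2021)]{chan}
J.~Chan, A.~Pacchiano, N.~Tripuraneni, Y.~S. Song, P.~Bartlett, and M.~I. Jordan.
Parallelizing contextual bandits.
arXiv:2105.10590, 2021.

\bibitem[Cheung et~al.(2020)]{cheung}
W.~C. Cheung, D.~Simchi-Levi, and R.~Zhu.
Reinforcement learning for non-stationary Markov decision processes: The blessing of (more) optimism.
In \emph{International Conference on Machine Learning}, 2020. arXiv:2006.14389.

\bibitem[Cisneros-Velarde et~al.(2022)]{cisneros}
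P.~Cisneros-Velarde, B.~Lyu, S.~Koyejo, and M.~Kolar.
One policy is enough: Parallel exploration with a single policy is near-optimal for reward-free reinforcement learning.
arXiv:2205.15891, 2022.

\bibitem[Dubey and Pentland(2021)]{dubey}
A.~Dubey and A.~Pentland.
Provably efficient cooperative multi-agent reinforcement learning with function approximation.
arXiv:2103.04972, 2021.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Jaksch et~al.(2010)]{jaksch}
T.~Jaksch, R.~Ortner, and P.~Auer.
Near-optimal regret bounds for reinforcement learning.
\emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.

\bibitem[Jiao et~al.(2026)]{jiao}
Y.~Jiao, J.~Woo, G.~Li, G.~Joshi, and Y.~Chi.
Sample complexity of average-reward Q-learning: From single-agent to federated reinforcement learning.
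arXiv:2601.13642, 2026.

\bibitem[Lattimore and Szepesv\'ari(2020)]{ls}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}.
Cambridge University Press, 2020.

\bibitem[Odoni(1969)]{odoni}
A.~R. Odoni.
On finding the maximal gain for Markov decision processes.
\emph{Operations Research}, 17:857--860, 1969.

\bibitem[Weissman et~al.(2003)]{weissman}
T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and M.~J. Weinberger.
Inequalities for the $L_1$ deviation of the empirical distribution.
Technical report, Hewlett-Packard Laboratories, 2003.

\bibitem[Zamir et~al.(2026)]{zamir}
G.~Zamir, M.~Zurek, and Y.~Chen.
Optimal variance-dependent regret bounds for infinite-horizon MDPs.
arXiv:2603.23926, 2026.

\bibitem[Zhang et~al.(2025)]{zhang}
H.~Zhang, Z.~Zheng, and L.~Xue.
Regret-optimal Q-learning with low cost for single-agent and federated reinforcement learning.
arXiv:2506.04626, 2025.

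\end{thebibliography}

\appendices
\section{Proof that Extended Value Iteration Stops}

Fix an epoch, valid or not, and drop its index. Let $\mathcal Q$ be the set of all distributions on $[S]$. For a pair $(s,a)$, put $\beta=\min\{1,d(s,a)/2\}$ and $\hat p=\hat p(s,a)$. Then
\[
\mathcal C(s,a)=\{w:\ 0\le w\le\hat p,\ \|w\|_1=1-\beta\}+\beta\mathcal Q .
\]
For a visited pair, this holds because the coordinatewise minimum of a distribution $q$ and $\hat p$ has mass $1-\|q-\hat p\|_1/2$. For an unvisited pair, $d(s,a)>2$ and both sides equal $\mathcal Q$.

Let $\gamma>0$ be the least value of $\beta$ over all pairs. Since $\beta\mathcal Q=(\beta-\gamma)\mathcal Q+\gamma\mathcal Q$, we can write $\mathcal C(s,a)=W(s,a)+\gamma\mathcal Q$, where $W(s,a)$ is a compact set of nonnegative vectors of mass $1-\gamma$. Therefore
\[
(\mathcal Bu)(s)=\gamma\max u+\max_a\max_{w\in W(s,a)}\{\tilde r(s,a)+w\cdot u\}.
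\]
The first term does not depend on $s$. When the argument changes from $v$ to $u$, the second term changes by an amount between $(1-\gamma)\min(u-v)$ and $(1-\gamma)\max(u-v)$. Hence $\spn(\mathcal Bu-\mathcal Bv)\le(1-\gamma)\spn(u-v)$. The span of the difference of successive iterates thus tends to zero, and \eqref{eq:stop} holds after finitely many iterations.\hfill$\square$

\end{document}
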